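# Estimating Chatterjee's dependence measure up to perfect dependence: a barrier for graph statistics and the minimax exponent under smooth mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azadkia, Chen and Han (2025) corrected the bias of the nearest neighbor estimator of Chatterjee's dependence measure $T$ when the conditional distribution function of the response is smooth in the covariates. That smoothness degenerates as the noise shrinks. We study estimation of $T$ uniformly over the noise.

(i) In the Gaussian linear model with uniform covariates on $[0,1]^d$, $d\ge3$, the smallest worst-case root mean squared error of a graph-based rank statistic, with arbitrary real weights depending on the covariates, has exact order $n^{-2/(d+2)}$. The lower bound covers the ridge-corrected estimator.

(ii) Let $Y=m(X,U)$, where $X\in[0,1]^d$ and $U$ are independent with arbitrary laws, $m$ is $s$-Hölder in $x$ uniformly in $u$, and $Y$ has a bounded density. For sufficiently large fixed bounds on these quantities, the minimax rate is $n^{-\min(s/d,1/2)}$, up to logarithmic factors when $s\le d/2$. For $s>d/2$, a rank-based estimator is uniformly asymptotically linear. It gives uniformly asymptotically valid confidence intervals of length $O(n^{-1/2})$, including at $T=0$ and $T=1$.

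## 1 Introduction

Chatterjee (2021) found a simple rank statistic for the dependence measure $T$ of Dette, Siburg and Stoimenov (2013). The appeal of this measure lies in its two endpoints: $T=0$ characterizes independence, and $T=1$ characterizes a response that is a function of the covariates.

Azadkia and Chatterjee (2021) extended the statistic to covariates in $\mathbb R^d$ through the nearest neighbor (NN) graph. Their estimator has a bias that can exceed its standard deviation. Azadkia, Chen and Han (2025) showed that the bias is negligible for $d\le3$ and can be removed by regression in higher dimensions. Both results require $x\mapsto \mathrm P(Y\ge t\mid X=x)$ to be smooth. This function is an indicator under perfect dependence, and it is steep whenever the noise is small, even in a linear model. Their theory therefore leaves open whether root-$n$ inference is possible over the whole range of $T$.

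This article gives a two-part answer. First, graph statistics cannot do it. We take the Gaussian linear model with uniform covariates and unknown noise level, and allow any real edge weights computed from the covariates. For every $d\ge3$, the best worst-case error is of exact order $n^{-2/(d+2)}$ (Theorem 3.1). The ridge correction does not escape this bound (Corollary 3.1). Statistics of any fixed order with polynomially bounded kernels also fail once $d$ is large enough (Theorem 3.2).

Second, a different rank statistic can. We put the smoothness assumption on the mechanism in a structural equation $Y=m(X,U)$, where $X\in[0,1]^d$, $U$ is independent of $X$, and $Y$ has a bounded density. The noise $U$ may be discrete, degenerate or infinite-dimensional, and $m$ need not be monotone or continuous in $u$. If $m$ has Hölder smoothness $s>d/2$ in $x$, then $T$ admits root-$n$ estimation and confidence intervals uniformly over the model. If $s<d/2$, the minimax rate is $n^{-s/d}$ up to a logarithmic factor (Theorems 4.1 and 4.2).

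The threshold $d/2$ is twice the threshold $d/4$ familiar for quadratic regression functionals (Robins et al., 2009), although $T$ is quadratic in the conditional distribution. Heuristically, an unresolved oscillation of $m$ of height $\gamma$ changes $T$ by about $\gamma^2$ at a fixed noise level, but by about $\gamma$ when the noise is equally small. Knowing the design saves at most one derivative. With uniform covariates and independent additive noise of unknown law, root-$n$ estimation is still impossible for $1\le s<d/2-1$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\mathrm E^{1/2}Z=(\mathrm EZ)^{1/2}$. The first coordinate of $x$ is $x^{(1)}$, and $\mathbf X=(X_1,\dots,X_n)$. Positive constants $c,C$ may change between lines and depend neither on $n$ nor on the law within a given model. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. For $g$ on $[0,1]^d$, $\|g\|_{C^s}$ is the sum of the sup norms of its derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder seminorms of exponent $s-\lceil s\rceil+1$ of those of top order. Outer expectations are used where measurability is in question.

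## 2 Chatterjee's graph-based coefficient and its correction

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$. Throughout, the distribution function $F_Y$ is continuous, so $V=F_Y(Y)$ is uniform on $[0,1]$. For $t\in[0,1]$, put
$$
G_x(t)=\mathrm P(V\ge t\mid X=x),\qquad q(t)=\mathrm E\big[G_X(t)\{1-G_X(t)\}\big].
$$
If $V'$ is a conditionally independent copy of $V$ given $X$, the dependence measure is
$$
T=1-6\int_0^1q(t)\,dt=1-3\,\mathrm E|V-V'|. \tag{2.1}
$$

Let $R_i$ be the rank of $Y_i$. For Euclidean covariates, let $X_{N(i)}$ be the NN of $X_i$. The NN coefficient and its correction are
$$
\hat T_n=\frac6{n^2-1}\sum_i\min\{R_i,R_{N(i)}\}-\frac{2n+1}{n-1},
$$
$$
\hat T_n^{\rm bc}=\hat T_n-\frac6{n(n-1)}\sum_{i\ne j}\big\{\hat g_i(Y_j)\hat g_{N(i)}(Y_j)-\hat g_i(Y_j)^2\big\}, \tag{2.2}
$$
where $\hat g_i(y)$ estimates $\mathrm P(Y\ge y\mid X=X_i)$. The following facts concern a fixed continuous law. They provide context and are not used in our proofs.

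1. $\hat T_n$ is strongly consistent (Azadkia and Chatterjee, 2021). If $T<1$, it is asymptotically normal around its mean (Lin and Han, 2022).
2. Its bias is $O(n^{-2/d}+n^{-1})$ if $G_x(t)$ has two uniformly bounded continuous derivatives in $x$ and $X$ has a positive Lipschitz density on a compact Lipschitz domain (Azadkia, Chen and Han, 2025, Theorem 3.1).
3. $\hat T_n^{\rm bc}$ is root-$n$ consistent and asymptotically normal if $G_x(t)$ has $\lfloor d/2\rfloor+1$ bounded derivatives in $x$, under conditions on the design and on the regression estimator (Azadkia, Chen and Han, 2025, Theorem 4.1). The estimator proposed there is ridge series regression.

A fixed bound on these derivatives keeps $T$ away from one. For example, if $X$ is uniform on the cube and $G_\cdot(t)$ is uniformly Lipschitz, then $G_\cdot(t)$ is close to its mean $1-t$ on a set of volume bounded below. Hence $q$ is bounded below on $[1/3,2/3]$.

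The correction has been extended to conditional dependence by Gao, Han and Li (2026), and to metric spaces by Chen, He and Chen (2026). Related bias analyses for matching estimators are given by Holzmann and Meister (2024) and Viel, Truquet and Yamane (2025).

The closest work on inference is Dette and Han (2026). They construct cross-fitted one-step estimators that are efficient when the conditional distribution is estimated accurately enough. Our questions are which estimators work uniformly over the noise, and how much smoothness of the mechanism any estimator needs.

## 3 Risk analysis of graph statistics

A *graph statistic* is a statistic of the form
$$
S=c(\mathbf X)+\sum_{i,j=1}^nw_{ij}(\mathbf X)\min\{R_i,R_j\},
$$
with arbitrary measurable real functions $c$ and $w_{ij}$. Let $\mathcal S_n$ denote this class. It contains $\hat T_n$ and its versions for any metric or geometric graph on the covariates. It also contains Chatterjee's coefficient, the statistics of Lin and Han (2023) and Ngou et al. (2026), and all linear combinations of these, such as Richardson extrapolations over the number of neighbors.

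For $\theta\in\mathbb R^d$ and $\sigma>0$, let $P_{\theta,\sigma}$ be the law given by
$$
X\sim{\rm Unif}([0,1]^d),\qquad Y=\theta^\top X+\sigma\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X. \tag{3.1}
$$
Each of these laws satisfies the distributional assumptions in facts 1–3.

**Theorem 3.1 (Optimal rate of graph statistics).** For every $d\ge3$, as $n\to\infty$,
$$
\inf_{S\in\mathcal S_n}\ \sup_{\theta\in\mathbb R^d,\ \sigma>0}\mathrm E_{\theta,\sigma}^{1/2}(S-T)^2\asymp n^{-2/(d+2)}.
$$

**Corollary 3.1 (Correction by a linear smoother).** Let $d\ge3$. Suppose that $\hat g_i(y)=\sum_kM_{ik}\mathbb 1(Y_k\ge y)$ in (2.2), where $M$ depends only on $\mathbf X$ and $\|M\|_2\le C$. Then
$$
\sup_{\theta,\sigma}\mathrm E_{\theta,\sigma}^{1/2}(\hat T_n^{\rm bc}-T)^2\gtrsim n^{-2/(d+2)}.
$$

Ridge regression has $\|M\|_2\le1$. The corollary therefore holds for every basis and penalty chosen without looking at the responses. It does not contradict the limit theorems of Section 2, because the least favorable noise level decreases with $n$.

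Since $\min\{R_i,R_j\}=\sum_k\mathbb 1(Y_k\le Y_i\wedge Y_j)$, a graph statistic is a sum of terms involving at most three responses. Raising three to another fixed number only postpones the failure.

**Theorem 3.2 (Statistics of fixed order).** Fix $d\ge2$, an integer $1\le D\le d$, and $B,\epsilon>0$. For all sufficiently large $n$, every statistic
$$
S=\sum_{I\subset\{1,\dots,n\},\,|I|=D}h_I\big(\mathbf X,(Y_i)_{i\in I}\big),\qquad |h_I|\le n^B,
$$
satisfies $\sup_{\theta,\sigma}\mathrm E_{\theta,\sigma}|S-T|\ge n^{-D/(d-D+1)-\epsilon}$. In particular, a worst-case risk of order $n^{-1/2}$ requires $D\ge(d+1)/3$.

## 4 Estimation under smooth mechanisms

### 4.1 Method

Call a measurable function $H:\mathcal X\times[0,1]\to[0,1]$ a *forecast* if $H_x(t)$ is nonincreasing in $t$. Its loss is the continuous ranked probability score (Gneiting and Raftery, 2007),
$$
\ell_H(x,v)=\int_0^1\{\mathbb 1(v\ge t)-H_x(t)\}^2dt.
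$$
The expected loss is minimized at $H=G$, where it equals $(1-T)/6$. Given a class $\mathcal G$ of forecasts, define
$$
\mathcal R_n(H)=\frac1n\sum_{i=1}^n\ell_H(X_i,R_i/n),\qquad 
\tilde T_n=1-6\inf_{H\in\mathcal G}\mathcal R_n(H). \tag{4.1}
$$

Our main choice of $\mathcal G$ is as follows. Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$. Let $\mathcal G(\mathcal F)$ consist of all forecasts $H_x(t)=\pi\{\omega:f_\omega(x)\ge t\}$, where $\pi$ is any probability measure and $(f_\omega)$ is a jointly measurable family in $\mathcal F$. For such $H$, expanding the square gives
$$
\ell_H(x,v)=\iint\frac{|v-f_\omega(x)|+|v-f_{\omega'}(x)|-|f_\omega(x)-f_{\omega'}(x)|}{2}\,d\pi(\omega)\,d\pi(\omega'). \tag{4.2}
$$
The forecast may be discontinuous, but its loss is an average of Lipschitz functions of $v$ and two members of $\mathcal F$. Averaging cannot increase the supremum of an empirical process. This is why the law of the noise will need no assumptions.

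Fitting a generative model by this score is the idea of engression (Shen and Meinshausen, 2023); see also Dombry and Zaoui (2024) and Chai, Fan and Gu (2026). Here the response is replaced by its rank, the mixing law is unrestricted, and the target is the minimum value.

To estimate the variance, choose $\hat H\in\mathcal G$ with $\mathcal R_n(\hat H)\le\inf_{\mathcal G}\mathcal R_n+1/n$, and set
$$
\hat q(t)=\frac1n\sum_j\hat H_{X_j}(t)\{1-\hat H_{X_j}(t)\}.
$$
Let $\hat\sigma_n^2$ be the empirical variance of the numbers $6\{\ell_{\hat H}(X_i,R_i/n)+\hat q(R_i/n)\}$, $i\le n$. With $z_{1-\alpha/2}$ the standard normal quantile, define
$$
I_n=\Big[\tilde T_n\pm\frac{z_{1-\alpha/2}\,\hat\sigma_n+\delta_n}{\sqrt n}\Big],\qquad\delta_n=\frac1{\log\log n}.
$$
Since $\hat\sigma_n$ is bounded, $I_n$ has length $O(n^{-1/2})$. The term $\delta_n$ handles laws whose asymptotic variance is zero or nearly zero.

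### 4.2 Theory

#### 4.2.1 General classes of forecasts

Let $\Psi$ be the set of increasing 2-Lipschitz bijections of $[0,1]$. These maps absorb the difference between $R_i/n$ and $V_i$. For $\psi\in\Psi$, put
$$
G_x^\psi(t)=G_x(\psi^{-1}(t)),\qquad\ell_{H,\psi}(x,v)=\ell_H(x,\psi(v)).
$$
Let $\mathcal P(\mathcal G)$ be the set of laws with $F_Y$ continuous for which a version of $G$ satisfies $G^\psi\in\mathcal G$ for all $\psi\in\Psi$. A *mixture* of a class $\mathcal B$ is a function $\int b_\omega\,d\pi(\omega)$, with $\pi$ a probability measure and $(b_\omega)$ a jointly measurable family in $\mathcal B$.

**Assumption 4.1.** Every $\ell_{H,\psi}$, with $H\in\mathcal G$ and $\psi\in\Psi$, is a mixture of one pointwise measurable class $\mathcal B$ of $[0,1]$-valued functions. For some $A,p\ge1$, the covering numbers of $\mathcal B$ satisfy
$$
\log N(\epsilon,\mathcal B,L^2(Q))\le A\epsilon^{-p}
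$$
for all $\epsilon>0$ and all finitely supported probability measures $Q$.

Define
$$
r_n(p)=\begin{cases}n^{-1/2},&p<2,\\ n^{-1/2}\log n,&p=2,\\ n^{-1/p},&p>2,\end{cases}
\qquad\phi_P(x,v)=2(1-T)-6\{\ell_G(x,v)+q(v)\}.
$$
Then $\phi_P(X,V)$ is bounded and centered. Write $\sigma_P^2$ for its variance.

**Theorem 4.1 (Uniform inference).** Under Assumption 4.1, the following hold for all sufficiently large $n$ and all $P\in\mathcal P(\mathcal G)$, with $C$ depending only on $p$. Both $\mathcal G$ and $A$ may depend on $n$.

(i) $\mathrm E^{1/2}(\tilde T_n-T)^2\le C\sqrt A\,r_n(p)$. If $T=1$, the bound improves to $C\log n/n$.

(ii) If $p<2$, then $\mathrm E(\hat\sigma_n-\sigma_P)^2\le C\sqrt{A/n}$ and
$$
\mathrm E\Big|\sqrt n(\tilde T_n-T)-\frac1{\sqrt n}\sum_{i=1}^n\phi_P(X_i,V_i)\Big|\le CA(\log n)^{1/2-1/p}.
$$

(iii) If $p<2$ and $A=O((\log\log n)^2)$, then for each $\alpha\in(0,1)$,
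$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(\mathcal G)}\mathrm P(T\in I_n)\ge1-\alpha.
$$

For a fixed class with $p<2$ and a fixed law, part (ii) gives $\sqrt n(\tilde T_n-T)\to N(0,\sigma_P^2)$ in distribution. The function $\phi_P$ is the influence function of $T$ in the unrestricted model. We refer to Dette and Han (2026) for its efficiency theory; they credit its derivation to Klein and coauthors.

#### 4.2.2 Hölder mechanisms

Let $\mathcal P(s,L)$ be the set of laws of $(X,Y)$ with $X\in[0,1]^d$ and $Y=m(X,U)$, where $m$ is measurable, $U$ is a random element independent of $X$, and, for some $a>0$,
$$
\sup_u\|m(\cdot,u)-m(0,u)\|_{C^s}\le a,\qquad Y\text{ has a density bounded by }L/a. \tag{4.3}
$$
The density bound fixes the scale on which smoothness is measured. Such a normalization is needed because $T$ is invariant under rescaling of $Y$. Neither $X$ nor $Y$ given $X$ needs a density.

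For sufficiently large $L$, this model contains every law in (3.1), since $\theta^\top X$ has density at most $\sqrt d/\|\theta\|$ when $\theta\neq0$. It also contains the noiseless versions with $\theta\ne0$.

Let $\mathcal F(s,L)$ consist of the functions $\lambda\circ g$ with $\|g\|_{C^s}\le1$ and $\lambda:[-1,1]\to[0,1]$ nondecreasing and $2L$-Lipschitz.

**Proposition 4.1.** Let $s>0$ and $L\ge1$.

(i) The class $\mathcal G=\mathcal G(\mathcal F(s,L))$ satisfies Assumption 4.1 with $p=\max\{d/s,1\}$ and $A=C_{s,d}L^p$. Moreover, $\mathcal P(s,L)\subset\mathcal P(\mathcal G)$.

(ii) Let $g_1,\dots,g_k$ be fixed measurable functions on any $\mathcal X$. Let $\mathcal F$ consist of all $\lambda\circ g$, with $g$ in their span and $\lambda:\mathbb R\to[0,1]$ continuous and nondecreasing. Then $\mathcal G=\mathcal G(\mathcal F)$ satisfies Assumption 4.1 with some $p<2$ and $A$ depending only on $k$. The set $\mathcal P(\mathcal G)$ contains every random coefficient model $Y=\sum_jU_jg_j(X)$ with $U$ independent of $X$ and $F_Y$ continuous.

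(iii) The class $\mathcal G$ of forecasts on $[0,1]^d$ with $\sup_t\|H_\cdot(t)\|_{C^s}\le L$ satisfies Assumption 4.1 with $p$ and $A$ as in (i). The set $\mathcal P(\mathcal G)$ contains every law with $F_Y$ continuous and $G\in\mathcal G$.

For a model $\mathcal P$, write $\mathfrak M_n(\mathcal P)=\inf_S\sup_{P\in\mathcal P}\mathrm E^{1/2}(S-T)^2$, where $S$ now ranges over all estimators.

**Theorem 4.2 (Main result).** Let $d\ge1$ and $s>0$. There is $L_0=L_0(s,d)$ such that the following hold for every fixed $L\ge L_0$ as $n\to\infty$. All upper bounds are attained by (4.1) with $\mathcal G=\mathcal G(\mathcal F(s,L))$.

(i) If $s>d/2$, then $\mathfrak M_n(\mathcal P(s,L))\asymp n^{-1/2}$, and Theorem 4.1(ii)–(iii) hold uniformly over $\mathcal P(s,L)$. If $s=d/2$, then $n^{-1/2}\lesssim\mathfrak M_n(\mathcal P(s,L))\lesssim n^{-1/2}\log n$.

(ii) If $s<d/2$, then
$$
(n\log n)^{-s/d}\lesssim\mathfrak M_n(\mathcal P(s,L))\lesssim n^{-s/d}.
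$$
Over the submodel in which $X$ has a density between $1/2$ and $2$ on $[0,1]^d$, the minimax risk is at least $n^{-s/d}e^{-C\sqrt{\log n}}$.

(iii) Let $s\ge1$ and $\epsilon>0$. Over the submodel in which $X$ is uniform and $Y=m(X)+U$, with real $U$ of unknown law, the minimax risk is at least $c_\epsilon n^{-(s+1)/d-\epsilon}$.

**Remark 4.1 (Choice of the class).** Assumption 4.1 is preserved under finite unions. Take the union of the classes in Proposition 4.1(i) and (iii), with $s=\lfloor d/2\rfloor+1$ and radius $\log\log n$. By Theorem 4.1, the resulting interval is uniformly asymptotically valid over both models for every fixed radius. Thus one procedure covers smooth mechanisms and, on the cube, the smooth conditional distributions of fact 3.

**Remark 4.2 (What remains open).** We do not close the logarithmic gaps for $s\le d/2$, or prove a matching upper bound in Theorem 4.2(iii). The program (4.1) for $\mathcal G(\mathcal F)$ is convex in the mixing measure but infinite-dimensional, and we do not claim a fast algorithm for it.

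## 5 Proofs

The lemmas stated in this section are proved in Section 6.

### 5.1 Proofs for Section 3

Let $\bar{\mathrm E}_z$ denote expectation when $\theta\sim N(0,I_d)$ is drawn first and the sample is then drawn from $P_{\theta,\sqrt z}$. For an integer $k\ge1$ and $\tau>0$, define a difference operator acting on functions of $z$ by
$$
\nabla g=\sum_{l=0}^k(-1)^l\binom kl g\big((l+1)\tau^2\big).
$$
For smooth $g$, we have $|\nabla g|\le\tau^{2k}\sup_{z\ge\tau^2}|g^{(k)}(z)|$. The target has a square-root singularity at $z=0$, whereas expected rank differences are smooth in $z$ for most pairs. The next two lemmas quantify this contrast. Put $D_{ij}=|R_i-R_j|/n$.

**Lemma 5.1.** If $d\ge2$ and $k$ is fixed, then $|\nabla\bar{\mathrm E}_zT|\ge c\tau$ for all small $\tau$.

**Lemma 5.2.** Let $k=d\ge3$ and $K_{ij}=\nabla\bar{\mathrm E}_z[D_{ij}\mid\mathbf X]$. For $\tau\le1/2$ and $i\ne j$,
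$$
\mathrm EK_{ij}^2\le C(\tau^{d+2}+\tau^d/n).
$$

**Proof of Theorem 3.1.** Let $S\in\mathcal S_n$ have worst-case root mean squared error $\rho<\infty$.

**Step 1: Symmetrize.** Changing the sign of $Y$ maps $P_{\theta,\sigma}$ to $P_{-\theta,\sigma}$, preserves $T$, and replaces $R_i$ by $n+1-R_i$. Averaging $S$ over this reflection does not increase its worst-case risk. We may therefore assume
$$
S=c(\mathbf X)+\sum_{i<j}w_{ij}(\mathbf X)D_{ij}.
$$
Since $\sum_{i<j}D_{ij}$ is deterministic, we may also assume $\sum_{i<j}w_{ij}=0$. Set $w_{ji}=w_{ij}$.

**Step 2: Bound the weights.** At $\theta=0$, the ranks form a uniform permutation independent of $\mathbf X$. Put
$$
a_n={\rm Var}(D_{12}),\qquad b_n={\rm Cov}(D_{12},D_{13}),\qquad c_n={\rm Cov}(D_{12},D_{34}).
$$
Any four normalized ranks converge in law to independent uniforms, so $(a_n,b_n,c_n)\to(1/18,1/180,0)$. Sorting pairs of edges by their number of common vertices gives
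$$
{\rm Var}(S\mid\mathbf X)=(a_n-2b_n+c_n)\sum_{i<j}w_{ij}^2+(b_n-c_n)\sum_i\Big(\sum_{j\ne i}w_{ij}\Big)^2.
$$
The two coefficients tend to $2/45$ and $1/180$. Hence $\mathrm E\sum_{i<j}w_{ij}^2\le25\rho^2$ for large $n$.

**Step 3: Compare noise levels.** Take $k=d$ and $\tau=n^{-2/(d+2)}$. Then $\tau^{d+2}=n^{-2}$ and $\tau^2\ge1/n$, so Lemma 5.2 gives $\mathrm E\sum_{i<j}K_{ij}^2\le C$. By Cauchy–Schwarz,
$$
|\nabla\bar{\mathrm E}_zS|=\Big|\mathrm E\sum_{i<j}w_{ij}K_{ij}\Big|\le C\rho.
$$
Also, $|\nabla\bar{\mathrm E}_z(S-T)|\le2^d\rho$. Lemma 5.1 now yields $\rho\ge c\tau$.

**Step 4: Attain the rate.** Divide the cube into cells of side $h=1/\lceil n^{2/(d+2)}\rceil$. Let $\kappa_{ij}=h^{-d}$ if $X_i$ and $X_j$ share a cell, and $\kappa_{ij}=0$ otherwise. Define
$$
S=1-\frac3{n(n-1)}\sum_{i\ne j}\kappa_{ij}D_{ij}.
$$
This lies in $\mathcal S_n$, because $|R_i-R_j|=R_i+R_j-2\min\{R_i,R_j\}$ and $R_i=\min\{R_i,R_i\}$.

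Let $S'$ be the U-statistic obtained by replacing $D_{ij}$ with $|V_i-V_j|$, and let $\bar\kappa$ be the average of the $\kappa_{ij}$ over $i\neq j$. We have $\mathrm E[\kappa_{12}\mid X_1]=1$ and $\mathrm E\kappa_{12}^2=h^{-d}$. Hoeffding's variance formula bounds the variances of both $S'$ and $\bar\kappa$ by $C(n^{-1}+n^{-2}h^{-d})\le Ch^2$.

The map $x\mapsto F_Y(\theta^\top x+\sigma\varepsilon)$ is $\sqrt d$-Lipschitz, so $|\mathrm ES'-T|\le Ch$ by (2.1). Finally,
$$
|S-S'|\le6\max_i|R_i/n-V_i|+6|\bar\kappa-1|.
$$
The first term has $L^2$ norm $O(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. The total error is $O(h)$. ∎

**Proof of Corollary 3.1.** We have
$$
\sum_{j=1}^n\hat g_i(Y_j)\hat g_{i'}(Y_j)=\sum_{k,l}M_{ik}M_{i'l}\min\{R_k,R_l\}.
$$
Thus including the terms $i=j$ in (2.2) produces a graph statistic. The NN graph almost surely has in-degrees bounded in terms of $d$. The added terms therefore contribute at most $Cn^{-2}\sum_i\sup_y\hat g_i(y)^2$ in absolute value.

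Order the observations by decreasing response. Each set $\{k:Y_k\ge y\}$ is a disjoint union of at most $J=1+\lfloor\log_2n\rfloor$ dyadic blocks in this order. Summing over all dyadic blocks $I$,
$$
\sum_i\sup_y\hat g_i(y)^2\le J\sum_I\|M\mathbb 1_I\|^2\le J^2n\|M\|_2^2.
$$
So $\hat T_n^{\rm bc}$ is within $C(\log n)^2/n$ of a graph statistic, and Theorem 3.1 applies. ∎

**Proof of Theorem 3.2.** A uniform point in the cube lies within distance $t$ of a given $(D-1)$-dimensional subspace with probability at most $Ct^{d-D+1}$. Take $t=cn^{-D/(d-D+1)}$ with $c$ small. By a union bound, there is an $\mathbf X$-measurable event $\mathcal E$ of probability at least $1/2$ on which each $X_i$ has distance at least $t$ from the span of any $D-1$ other covariates.

On $\mathcal E$, every Gram matrix $\Gamma_I=(X_i^\top X_j)_{i,j\in I}$ with $|I|=D$ satisfies $(\Gamma_I^{-1})_{ii}\le t^{-2}$. Hence $\Gamma_I\succeq(t^2/D)I_D$.

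Under $\bar{\mathrm E}_z$, the conditional law of $(Y_i)_{i\in I}$ given $\mathbf X$ is $N(0,\Gamma_I+zI_D)$. On $\mathcal E$, this is the convolution of $N(0,(z+t^2/D)I_D)$ with a law not depending on $z$. By scaling, the $k$th derivative in $z$ of its density has $L^1$ norm at most $Ct^{-2k}$. Therefore
$$
|\nabla\bar{\mathrm E}_z[S\mathbb 1_{\mathcal E}]|\le Cn^{B+D}(\tau/t)^{2k}.
$$
Take $\tau=tn^{-\epsilon/2}$, and fix $k$ so large that the right side is $o(\tau)$. Since $\theta$ is independent of $\mathbf X$, Lemma 5.1 gives
$$
2^k\sup_{\theta,\sigma}\mathrm E_{\theta,\sigma}|S-T|\ge|\nabla\bar{\mathrm E}_z[(S-T)\mathbb 1_{\mathcal E}]|\ge c\tau.
$$
This implies the claim for large $n$. ∎

### 5.2 Proofs of the upper bounds in Section 4

Write $Pg=\mathrm Eg(X,V)$ and $P_ng=n^{-1}\sum_ig(X_i,V_i)$. A data-dependent $g$ is held fixed in $Pg$. Let $F_n$ be the empirical distribution function of the $V_i$, so that $R_i/n=F_n(V_i)$. Put
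$$
D_n=\sup_{t\in[0,1]}|F_n(t)-t|,\qquad Z_n=\sup_{b\in\mathcal B}|(P_n-P)b|.
$$
Then $\mathrm ED_n^2\le C/n$, and $|(P_n-P)g|\le Z_n$ for every mixture $g$ of $\mathcal B$.

**Lemma 5.3.** There is a random $\psi_n\in\Psi$ with $\sup_t|\psi_n(t)-t|\le D_n$ such that $e_n=\|\psi_n-F_n\|_\infty$ satisfies $\mathrm E^{1/2}e_n^2\le C\log n/n$.

**Lemma 5.4.** Under Assumption 4.1:

(i) $\mathrm E^{1/2}Z_n^2\le C\sqrt A\,r_n(p)$.

(ii) Let $p<2$. If $\hat g$ is a data-dependent difference of two mixtures of $\mathcal B$ with $\mathrm EP\hat g^2\lesssim\sqrt{A/n}$, then
$$
\mathrm EP_n\hat g^2\lesssim\sqrt{A/n},\qquad\mathrm E|(P_n-P)\hat g|\lesssim An^{-1/2}(\log n)^{1/2-1/p}.
$$

**Proof of Theorem 4.1.** Write $\|H\|_P^2=\mathrm E\int_0^1H_X(t)^2dt$, and define $\|H\|_{P_n}$ analogously.

**Step 1: Expand the criterion.** For fixed $H$ and $\psi$, conditioning on $X$ gives
$$
P\ell_{H,\psi}=\int q\,d\psi+\|H-G^\psi\|_P^2.
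$$
The function $q=\mathrm EG_X-\mathrm EG_X^2$ is a difference of two monotone $[0,1]$-valued functions. Integrating over their level sets shows that $|\int q\,d\psi_n-P_nq|\le2e_n$. Also, $\ell_H$ is 1-Lipschitz in $v$. Thus, simultaneously for all $H\in\mathcal G$,
$$
\Big|\mathcal R_n(H)-P_nq-\|H-G^{\psi_n}\|_P^2-(P_n-P)\ell_{H,\psi_n}\Big|\le3e_n. \tag{5.1}
$$
Since $G^{\psi_n}\in\mathcal G$, it follows that $|\inf_{\mathcal G}\mathcal R_n-P_nq|\le Z_n+3e_n$. Now $Pq=(1-T)/6$ and ${\rm Var}(P_nq)\le1/n$. Lemmas 5.3 and 5.4(i) give the first claim in (i).

If $T=1$, the conditional law of $V_i$ given $X_i$ is almost surely the point mass at $V_i$. Hence $P_n\ell_{G^{\psi_n},\psi_n}=0$ and $0\le1-\tilde T_n\le6e_n$. This gives the second claim.

**Step 2: Linearize.** Let $p<2$. Applying (5.1) to $\hat H$ and to $G^{\psi_n}$ gives
$$
\|\hat H-G^{\psi_n}\|_P^2\le2Z_n+6e_n+1/n.
$$
Since $G_x^\psi$ is the conditional survival function of $\psi(V)$, we have $\int|G_x^\psi-G_x|\,dt\le\sup_t|\psi(t)-t|$. Therefore
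$$
\|G^{\psi_n}-G\|_P^2\le D_n,\qquad\mathrm E\|\hat H-G\|_P^2\le C\sqrt{A/n}. \tag{5.2}
$$
Moreover, $|\ell_{H,\psi_n}-\ell_G|(x,v)\le D_n+2\int|H_x-G_x|\,dt$. So Lemma 5.4(ii) applies to
$$
\hat g=\ell_{\hat H,\psi_n}-\ell_G,\qquad\check g=\ell_{G^{\psi_n},\psi_n}-\ell_G.
$$
Use (5.1) at $G^{\psi_n}$ for an upper bound on $\inf\mathcal R_n$. Use it at $\hat H$, dropping the nonnegative squared norm, for a lower bound. This yields
$$
\Big|\inf_{\mathcal G}\mathcal R_n-P_nq-(P_n-P)\ell_G\Big|\le|(P_n-P)\hat g|+|(P_n-P)\check g|+3e_n+1/n.
$$
As $P\ell_G=Pq=(1-T)/6$, the expansion in (ii) follows.

**Step 3: Estimate the variance.** We show that each of
$$
\ell_{\hat H}(X_i,R_i/n)-\ell_G(X_i,V_i),\qquad(\hat q-q)(R_i/n),\qquad q(R_i/n)-q(V_i)
$$
has expected empirical mean square at most $C\sqrt{A/n}$. For the first, this follows from the bounds on $P_n\hat g^2$ and $e_n$.

For the second, every $H\in\mathcal G$ satisfies
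$$
\|H-G\|_{P_n}^2-\|H-G\|_P^2=\mathrm E[(P_n-P)(\ell_H-\ell_G)\mid\mathbf X]\le2\mathrm E[Z_n\mid\mathbf X].
$$
The bound holds simultaneously in $H$, so $\mathrm E\|\hat H-G\|_{P_n}^2\le C\sqrt{A/n}$ by (5.2). Let $q_n$ be $\hat q$ with $G$ in place of $\hat H$. Then $\int(\hat q-q_n)^2\le\|\hat H-G\|_{P_n}^2$ and $\mathrm E\int(q_n-q)^2\le1/n$. The function $(\hat q-q)^2$ has total variation bounded by a constant. Its average over the points $i/n$ is therefore within $C/n$ of its integral.

For the third, let $g$ be monotone with values in $[0,1]$, extended constantly outside $[0,1]$. Then
$$
\frac1n\sum_i|g(R_i/n)-g(V_i)|\le\frac1n\sum_i|g(i/n+D_n)-g(i/n-D_n)|\le2D_n+1/n.
$$
Apply this to the two monotone parts of $q$.

Let $s_n^2$ be the empirical variance of the $\phi_P(X_i,V_i)$. The empirical standard deviation is a seminorm, so the three bounds imply $\mathrm E(\hat\sigma_n-s_n)^2\le C\sqrt{A/n}$. Also, $\mathrm E(s_n-\sigma_P)^2\le\mathrm E|s_n^2-\sigma_P^2|\le Cn^{-1/2}$. This completes (ii).

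**Step 4: Verify coverage.** By (ii) and Markov's inequality, both $\hat\sigma_n-\sigma_P$ and $\sqrt n(\tilde T_n-T-P_n\phi_P)$ are $o_{\mathrm P}(\delta_n)$, uniformly in $P$. It remains to bound
$$
\mathrm P\big(|\sqrt nP_n\phi_P|>z_{1-\alpha/2}\sigma_P+\delta_n/2\big).
$$
If $\sigma_P\ge n^{-1/4}$, the Berry–Esseen theorem and boundedness of $\phi_P$ bound this by $\alpha+Cn^{-1/4}$. Otherwise Chebyshev's inequality bounds it by $4n^{-1/2}\delta_n^{-2}$. This proves (iii). ∎

**Proof of Proposition 4.1.** For $\mathcal G(\mathcal F)$, let $\mathcal B$ consist of the integrands in (4.2), with $\psi(v)$ in place of $v$. They take values in $[0,1]$ and are 1-Lipschitz in each of $\psi(v)$, $f_\omega(x)$ and $f_{\omega'}(x)$. Since $\Psi$ has sup-norm entropy at most $C/\epsilon$,
$$
\log N(3\epsilon,\mathcal B,L^2(Q))\le2\log N(\epsilon,\mathcal F,L^2(Q_X))+C/\epsilon, \tag{5.3}
$$
where $Q_X$ is the first marginal of $Q$.

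(i) The unit ball of $C^s$ has sup-norm entropy at most $C\epsilon^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Covering $g$ and $\lambda$ separately bounds the entropy of $\mathcal F(s,L)$ by $C\{(L/\epsilon)^{d/s}+L/\epsilon\}$. Now use (5.3). Under (4.3), we have $\psi(V)=\lambda_U(g_U(X))$, where
$$
g_u=\{m(\cdot,u)-m(0,u)\}/a,\qquad\lambda_u(y)=\psi\big(F_Y(m(0,u)+ay)\big).
$$
Each $\lambda_u\circ g_u$ belongs to $\mathcal F(s,L)$, so $G^\psi\in\mathcal G$.

(ii) The sets $\{f>t\}$, $f\in\mathcal F$, are preimages of half-spaces under $(g_1,\dots,g_k)$, or are trivial. They form a VC class, and each $f$ is a uniform limit of averages of their indicators. The closed convex hull of the indicators of a VC class has uniform entropy at most $C\epsilon^{-p}$ for some $p<2$, with constants depending only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.6.9). Apply (5.3). The inclusion follows by taking $\lambda=\psi\circ F_Y$.

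(iii) By definition, $\ell_{H,\psi}$ is a mixture of the functions $\{\mathbb 1(v\ge t)-g(x)\}^2$, with $t\in[0,1]$, $0\le g\le1$ and $\|g\|_{C^s}\le L$. For $\epsilon\le1$, this class has uniform entropy at most $C\{(L/\epsilon)^{d/s}+\log(2/\epsilon)\}$. The map $G\mapsto G^\psi$ preserves $\mathcal G$.

In each case, pointwise measurability follows by taking countable dense sets of the continuous functions and real parameters involved. ∎

### 5.3 Proof of Theorem 4.2

The upper bounds and the inference statements follow from Theorem 4.1 and Proposition 4.1(i).

For the lower bound $n^{-1/2}$, fix $\theta=(1,0,\dots,0)$ in (3.1). Formula (6.1) below shows that $T<1$ at $\sigma=1$ and that $T\to1$ as $\sigma\to0$. Choose $\sigma_0\in(0,1)$ at which $T$ is larger than at $\sigma=1$, and divide $[\sigma_0,1]$ into $\lceil\sqrt n\rceil$ equal intervals. The values of $T$ at the ends of one interval differ by at least $cn^{-1/2}$. The corresponding samples have bounded Kullback–Leibler divergence, so the two-point method applies.

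For (ii) and (iii), we use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. Suppose two priors give probability $1-o(1)$ to subsets of $\mathcal P$ whose values of $T$ are at least $\delta$ apart. If the induced laws of the sample have total variation distance $o(1)$, then $\mathfrak M_n(\mathcal P)\gtrsim\delta$.

Our priors use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). For a different problem, constant variance estimation under rough design, Aronow and Lopatto (2026) also use a matching order of size $\sqrt{\log n}$ and the interpolating polynomials that appear in part (iii).

**Proof of the lower bounds in (ii).**

**Step 1: Construct the priors.** Let $B>1$ and let $M\ge2$ be an integer. By the extremal property of Chebyshev polynomials, every polynomial $g$ of degree at most $M$ satisfies
$$
|g(0)|\le\Lambda\sup_{[1,B]}|g|,\qquad\Lambda=\Big(\frac{\sqrt B+1}{\sqrt B-1}\Big)^M.
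$$
The Hahn–Banach and Riesz theorems give a signed measure $\beta$ on $[1,B]$, of total variation norm at most $\Lambda$, with $\int g\,d\beta=g(0)$ for these polynomials. Let $\alpha$ be the positive multiple of $\xi^{-1}\beta(d\xi)$ for which $|\alpha|$ is a probability measure. With $\mu=\int\xi\,d|\alpha|\ge1$,
$$
\int\xi\,d\alpha\ge\mu/\Lambda,\qquad\int\xi^l\,d\alpha=0\quad(2\le l\le M+1). \tag{5.4}
$$
Let $[1,B]=E_+\cup E_-$ be a Hahn decomposition for $\alpha$.

Divide the cube into $K=h^{-d}$ cells of side $h$. We use two choices of parameters.

- (a) $M=\lceil2\log n\rceil$, $B=M^2$, and $K$ is the least $d$th power of an integer with $K\ge4e^2nM$. Here $\Lambda\le9$.
- (b) $M=\lceil\sqrt{\log n}\rceil$, $B=2$, and $K$ is the least $d$th power of an integer with $K\ge8e\,ne^M$. Here $\Lambda\le6^M$.

Choose $\varphi:[0,1]^d\to[0,1]$ with $\varphi\ge1/4$ on $[1/4,3/4]^d$, as follows. If $s\ge1$, let $\varphi$ be smooth and supported in the open cube, and choose $c_0\in(0,1]$ with $c_0\|\partial_1\varphi\|_\infty\le1/2$. If $s<1$, let $\varphi(u)=\min_i\min\{u_i,1-u_i\}$ and $c_0=1$. Let $\varphi_j$ be the copy of $\varphi$ on cell $j$, and put $\gamma=c_0h^s$. Since $s<d/2$, both choices satisfy
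$$
B^2K^{-1/2}=o(\gamma/\Lambda). \tag{5.5}
$$

Draw $\xi_j\sim|\alpha|$ and uniform signs $\omega_j$, $j\le K$, all independently. Let $X$ have density $\xi_j/\bar\xi$ on cell $j$, where $\bar\xi=K^{-1}\sum_j\xi_j$. In case (b), this density lies in $[1/2,2]$.

Under the prior $\Pi_\pm$, call cell $j$ *noisy* if $\xi_j\in E_\pm$. With $U$ a uniform sign independent of $X$, define, for $X$ in cell $j$,
$$
Y=X^{(1)}+\gamma\varphi_j(X)\times\begin{cases}U,&j\text{ noisy},\\ \omega_j,&\text{otherwise}.\end{cases}
$$

**Step 2: Check membership in the model.** The mechanisms have $C^s$ norms bounded in terms of $s$ and $d$. Put $w=\max\{\gamma,h\}$.

If $X$ is uniform on cell $j$, each of $X^{(1)}\pm\gamma\varphi_j(X)$ has density at most $C/w$. For $s\ge1$, this holds because the derivative in $x^{(1)}$ lies in $[1/2,3/2]$ and $w=h$. For $s<1$, we have $\gamma/h\to\infty$. The function is then affine on each of $2d$ pieces, with some partial derivative of modulus at least $\gamma/(2h)$, which gives the same bound.

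It follows that the density of $Y$ at $y$ is at most $(C/w)\,\mathrm P(|X^{(1)}-y|\le2w)$. Number the cells in order of their first coordinates. By Kolmogorov's maximal inequality and (5.5),
$$
\max_{l\le K}\Big|\frac1K\sum_{j\le l}(\xi_j-\mu)\Big|=O_{\mathrm P}(BK^{-1/2})=o_{\mathrm P}(\gamma). \tag{5.6}
$$
The cells meeting $\{|x^{(1)}-y|\le2w\}$ are consecutive, and there are at most $6wK$ of them. When the maximum in (5.6) is at most $\gamma$, their probability is at most $(6w\mu+2\gamma)/(\mu-\gamma)\le Cw$, for every $y$. Thus the law belongs to $\mathcal P(s,L_0)$ with prior probability $1-o(1)$, for a suitable $L_0(s,d)$.

**Step 3: Separate the targets.** Let $J_{jl}$ be the probability that $|Y''-X^{(1)}|\le\gamma\varphi_j(X)$, where $X$ is uniform on cell $j$ and $Y''$ is generated independently from a uniform point in cell $l$. By (2.1),
$$
W:=\bar\xi^2(1-T)=\frac3{2K^2}\sum_{j,l}\xi_j\mathbb 1(j\text{ noisy})\,\xi_lJ_{jl}.
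$$
The number $J_{jl}$ depends only on $(\xi_l,\omega_l)$. Its average over $\omega_l$ is the deterministic value $J^*_{jl}$ that it takes when cell $l$ is noisy. Put $J^*=K^{-2}\sum_{j,l}J^*_{jl}$. The terms $j=l$ contribute $O(B^2/K)$, so
$$
\mathrm E_{\Pi_+}W-\mathrm E_{\Pi_-}W=\frac32\,\mu J^*\int\xi\,d\alpha+O(B^2/K). \tag{5.7}
$$

We claim that $J^*\ge c\gamma$. Let $Y^*$ be the response when the design is uniform and every cell is noisy. Since $\varphi\ge1/4$ on the central part of each cell, it suffices to show that $\mathrm P(Y^*\in I)\ge\gamma/4$ for every interval $I\subset[1/4,3/4]$ of length $\gamma/2$.

For $s\ge1$, fix $U$ and all coordinates but the first. The response is then an increasing bijection of $[0,1]$ with slope at most $3/2$, so $Y^*$ has density at least $2/3$. For $s<1$, $Y^*$ is the sum of a uniform variable on $\{0,h,\dots,1-h\}$ and an independent variable bounded by $h+\gamma$. Hence $\mathrm P(Y^*\in I)\ge\gamma/2-h\ge\gamma/4$ for large $n$. This proves the claim.

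Changing the parameters of one cell changes $W$ by at most $CB^2/K$. The Efron–Stein inequality gives ${\rm Var}(W)\le CB^4/K$. Together with (5.5) and (5.6), this shows that, under $\Pi_\pm$,
$$
1-T=\mu^{-2}\mathrm E_{\Pi_\pm}W+o_{\mathrm P}(\gamma/\Lambda).
$$
By (5.4) and (5.7), the two centers are at least $c\gamma/\Lambda$ apart.

**Step 4: Compare the samples.** Consider the experiment in which cell $j$ receives a Poisson number of observations with mean $\lambda\xi_j$, where $\lambda=2n/K$. The total count has mean at least $2n$, so it is at least $n$ with probability $1-o(1)$, uniformly in the parameters. Choosing $n$ of the observations at random then gives the original experiment. It is enough to compare the two Poisson mixtures, under which the cells are independent.

Let $Q_r$ be the law of $r$ observations from a noisy cell. Let $Q_r'$ be their law in a cell that is not noisy, averaged over its sign. Then $Q_r=Q_r'$ for $r=0,1$. On configurations of $r$ observations, the difference between the two mixture laws of a cell is
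$$
(Q_r-Q_r')\int e^{-\lambda\xi}\frac{(\lambda\xi)^r}{r!}\,d\alpha(\xi).
$$
Expand the exponential, use (5.4), and sum over $r\ge2$ and over cells. The total variation distance is at most
$$
K\sum_{l\ge M+2}\frac{(2\lambda B)^l}{l!}\le2K\varrho^{M+2},\qquad\varrho=\frac{4enB}{KM},
$$
provided $\varrho\le1/2$. In case (a), $\varrho\le e^{-1}$ and the bound is $O(K/n^2)$. In case (b), $\varrho\le e^{-M}$ and the bound is $O(e^{-M})$. Both tend to zero.

The minimax risk is therefore at least $c\gamma/\Lambda$. Choices (a) and (b) give the two stated bounds. ∎

**Proof of (iii).**

**Step 1: Construct the priors.** Put $\eta=\epsilon/(s+2)$, and fix integers $k\ge1/(d\eta)$ and $M\ge1/\eta$.

The laws on $[0,1]$ that share their first $M$ moments with the uniform law form a convex set with more than one element. The mean difference $\mathrm E|\varepsilon-\varepsilon'|=2\int F(1-F)$ is strictly concave in the distribution function $F$. So this set contains two laws $\nu_0,\nu_1$ with different mean differences $g_0,g_1$.

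Let $\chi$ be smooth, equal to one on $[-1/2,1/2]^d$, and zero outside $[-1,1]^d$. Set
$$
h=n^{-1/d-\eta},\qquad\gamma=c_0h^s,\qquad\sigma=\gamma n^{-1/d-2\eta}=c_0n^{-(s+1)/d-\epsilon},
$$
$$
m_\zeta(x)=x^{(1)}+\gamma\sum_{y}\sum_{|\beta|\le k}\zeta_{y\beta}\,\chi\Big(\frac{x-y}h\Big)\Big(\frac{x-y}h\Big)^\beta.
$$
Here $\beta$ is a multi-index, and $y$ ranges over the points of $h\mathbb Z^d$ within sup distance $h$ of the cube. The $\zeta_{y\beta}$ are independent, with a common $C^\infty$ density supported in $[-1,1]$. Under hypothesis $b\in\{0,1\}$, let $X$ be uniform and $Y=m_\zeta(X)+\sigma\varepsilon$, with $\varepsilon\sim\nu_b$ independent of $X$.

**Step 2: Separate the targets.** Since $s\ge1$, the perturbation of $x^{(1)}$ has both $C^s$ norm and first partial derivatives bounded by $\kappa=Cc_0$. Choose $c_0$ so that $\kappa\le1/2$. The density of $Y$ is then at most $(1-\kappa)^{-1}$ everywhere, and at least $(1+\kappa)^{-1}$ on $[C\gamma+\sigma,1-C\gamma]$. Thus every such law lies in $\mathcal P(s,L_0)$. By (2.1), uniformly in $\zeta$,
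$$
\frac{3\sigma g_b\,(1-o(1))}{1+\kappa}\le1-T\le\frac{3\sigma g_b}{1-\kappa}.
$$
For sufficiently small fixed $c_0$, the two ranges are at least $c\sigma$ apart.

**Step 3: Control the design.** Put
$$
J_i=\{j\ne i:\|X_j-X_i\|\le2\sqrt d\,h\},\qquad\Lambda_i=\prod_{j\in J_i}\frac{2\sqrt d\,h}{\|X_j-X_i\|}.
$$
A union bound gives $\mathrm P(\max_i|J_i|>k)\le n(Cnh^d)^{k+1}\to0$. For $0<t<d$, conditioning on $X_i$ gives $\mathrm E\Lambda_i^t\le(1+C_th^d)^n\le C$. Choose $t<d$ with $t(1/d+\eta)>1$. By Markov's inequality, with probability $1-o(1)$,
$$
\max_i|J_i|\le k,\qquad\max_i\Lambda_i\le n^{1/d+\eta}. \tag{5.8}
$$

**Step 4: Absorb one error at a time.** Fix a design satisfying (5.8) and an index $i$. Let $y$ be a lattice point within sup distance $h/2$ of $X_i$. The polynomial
$$
\prod_{j\in J_i}\frac{(x-X_j)^\top(X_i-X_j)}{\|X_i-X_j\|^2}
$$
has degree at most $k$ and equals one at $X_i$. It vanishes at every other design point in the support of $\chi((\cdot-y)/h)$. Its coefficients in the variable $(x-y)/h$ are bounded by $C\Lambda_i$.

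Hence there is a vector $u_i$, with a bounded number of nonzero coordinates and $\|u_i\|\le C\Lambda_i/\gamma$, such that
$$
m_{\zeta+tu_i}(X_j)=m_\zeta(X_j)+t\,\mathbb 1(j=i)\qquad\text{for all }t,j.
$$
The response vector is thus a function of $\zeta+\sigma\varepsilon_iu_i$ and of the independent variables $(\varepsilon_j)_{j\ne i}$.

If $f$ is the density of $\zeta$, then $\zeta+\sigma\varepsilon_iu_i$ has density $\int f(\cdot-\sigma tu_i)\,d\nu_b(t)$. Expand in $t$ to order $M$. The polynomial terms agree for $b=0,1$. The remainder has $L^1$ norm at most $C(\sigma\|u_i\|)^{M+1}$, because $f$ is a smooth product density and only boundedly many coordinates move.

Changing the law of $\varepsilon_i$ from $\nu_0$ to $\nu_1$ therefore changes the conditional law of the responses by at most $Cn^{-\eta(M+1)}$ in total variation. Changing all $n$ laws in turn costs at most $Cn^{1-\eta(M+1)}\to0$. The minimax risk is at least $c\sigma$. ∎

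## 6 Proofs of supporting lemmas

**Proof of Lemma 5.1.** For $\theta\ne0$, let $p_\theta$ be the density of $\theta^\top(X_1-X_2)$. It is the autocorrelation of a density bounded by $\sqrt d/\|\theta\|$. Hence it is continuous, obeys the same bound, and is positive at zero.

In (2.1), $\mathrm E|V-V'|$ is the probability that an independent response falls between two responses sharing their covariate. With independent standard normals $\varepsilon,\varepsilon',\varepsilon''$, this gives, in any dimension,
$$
1-T(P_{\theta,\sigma})=3\sigma\,\mathrm E\int_{\varepsilon\wedge\varepsilon'}^{\varepsilon\vee\varepsilon'}p_\theta\big(\sigma(t-\varepsilon'')\big)\,dt. \tag{6.1}
$$
For $d\ge2$, $\|\theta\|^{-1}$ is integrable under the Gaussian prior. Dominated convergence gives $1-\bar{\mathrm E}_zT=(c_*+o(1))\sqrt z$ as $z\downarrow0$, with $0<c_*<\infty$. Thus
$$
\tau^{-1}\nabla\bar{\mathrm E}_zT\to-c_*\sum_{l=0}^k(-1)^l\binom kl\sqrt{l+1}.
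$$
The sum is nonzero because the $k$th derivative of the square root has constant sign. ∎

**Proof of Lemma 5.2.**

**Step 1: Reduce to angles.** Almost surely,
$$
|R_1-R_2|=1+\sum_{l\ge3}\mathbb 1(Y_l\text{ lies between }Y_1\text{ and }Y_2).
$$
Fix $l\ge3$, and put $a=X_1-X_l$ and $b=X_2-X_l$. Under $\bar{\mathrm E}_z$ and given $\mathbf X$, the vector $(Y_1-Y_l,Y_2-Y_l)$ is centered normal, with variances and covariance
$$
v_1=\|a\|^2+2z,\qquad v_2=\|b\|^2+2z,\qquad u=a^\top b+z.
$$
Its coordinates have opposite signs with probability $\alpha_l(z)/\pi$, where $\alpha_l=\arccos(u/\sqrt{v_1v_2})$. Hence $K_{12}=(\pi n)^{-1}\sum_{l\ge3}\nabla\alpha_l$. The summands are independent and identically distributed given $X_1,X_2$, so
$$
\mathrm EK_{12}^2\le\mathrm E\big(\mathrm E[\,|\nabla\alpha_3|\mid X_1,X_2]\big)^2+n^{-1}\mathrm E|\nabla\alpha_3|^2. \tag{6.2}
$$

**Step 2: Differentiate the angle.** Drop the index $l$, and assume by symmetry that $\rho:=\|a\|\le\|b\|$. Let $r=\|X_1-X_2\|$, and let $\vartheta$ be the angle between $X_l-X_1$ and $X_2-X_1$. Put $W=\|a\|^2+\|b\|^2+r^2$, so that $W\le6(\rho\vee r)^2$. Then
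$$
\Delta:=v_1v_2-u^2=3z^2+Wz+\rho^2r^2\sin^2\vartheta.
$$
This is $\det(\Gamma+z\Sigma)$, where $\Gamma$ is the Gram matrix of $a,b$ and $\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Thus $\Delta=3(z+\lambda_1)(z+\lambda_2)$, with $0\le\lambda_1\le\lambda_2$ and $\Gamma\succeq\lambda_1\Sigma$. Comparing coefficients gives
$$
W/6\le\lambda_2\le W/3,\qquad(\rho\wedge r)^2\sin^2\vartheta/6\le\lambda_1\le\rho^2/2. \tag{6.3}
$$
Direct differentiation yields
$$
\alpha'=\frac{u(v_1+v_2)-v_1v_2}{v_1v_2\sqrt\Delta}.
$$

Fix $z>0$ and consider the complex disc with center $z$ and radius $(z+\lambda_1)/2$. By (6.3), each of the linear functions $v_1,v_2,z+\lambda_1,z+\lambda_2$ changes on this disc by at most half its value at the center. So $\alpha'$ extends holomorphically to the disc.

Now let $v_1\le v_2$ denote the values at the center. We have $z+\lambda_2\ge v_2/6$, and $|u|\le2\sqrt{v_1v_2}$ throughout the disc. Consequently $|\alpha'|\le C\{v_1(z+\lambda_1)\}^{-1/2}$ on the disc. Cauchy's estimate gives
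$$
|\alpha^{(d)}(z)|\le Cv_1^{-1/2}(z+\lambda_1)^{1/2-d}.
$$
Using (6.3) again,
$$
|\nabla\alpha|\le C\frac{\tau}{\rho+\tau}\Big(1+\frac{(\rho\wedge r)\sin\vartheta}{\tau}\Big)^{1-2d}. \tag{6.4}
$$

**Step 3: Integrate.** Put $e(t)=(1+t/\tau)^{1-d}$. For $t\ge0$,
$$
\int_0^\pi\Big(1+\frac{t\sin\vartheta}\tau\Big)^{1-2d}\sin^{d-2}\vartheta\,d\vartheta\le Ce(t).
$$
Integrate (6.4) over $X_3$ in polar coordinates around the nearer of $X_1,X_2$, and use $e(\rho\wedge r)\le e(\rho)+e(r)$. For $j=1,2$,
$$
\mathrm E[\,|\nabla\alpha_3|^j\mid X_1,X_2]\le C\int_0^{\sqrt d}\Big(\frac\tau{\rho+\tau}\Big)^j\{e(\rho)+e(r)\}\rho^{d-1}d\rho.
$$
The right side is at most $C\{\tau^d\log(1/\tau)+\tau e(r)\}$ for $j=1$, and at most $C\{\tau^d+\tau^2e(r)\}$ for $j=2$.

The distance $r$ has density at most $Cr^{d-1}$. Thus $\mathrm Ee(r)\le C\tau^{d-1}$ and, since $2d-2>d$, $\mathrm Ee(r)^2\le C\tau^d$. Substitution in (6.2) gives
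$$
\mathrm EK_{12}^2\le C\{\tau^{2d}\log^2(1/\tau)+\tau^{d+2}+\tau^d/n\}.
$$
The first term is absorbed by the second because $d\ge3$. ∎

**Proof of Lemma 5.3.** Divide $[0,1]$ into $M=\lfloor n/(12\log n)\rfloor$ equal intervals. By Chernoff's bound, with probability at least $1-2n^{-3}$ each interval contains at least one and at most $2n/M$ of the $V_i$.

On this event, let $\psi_n$ interpolate $F_n$ linearly between the grid points. Then $\psi_n\in\Psi$, $e_n\le2/M$, and $\sup_t|\psi_n(t)-t|\le D_n$. Off this event, let $\psi_n$ be the identity and use $e_n\le1$. ∎

**Proof of Lemma 5.4.** (i) Symmetrization and Dudley's entropy bound give, for every $\eta\in[0,1]$,
$$
\mathrm EZ_n\le C\Big(\eta+\sqrt{A/n}\int_\eta^1\epsilon^{-p/2}d\epsilon\Big).
$$
Take $\eta=0$ if $p<2$, and $\eta=n^{-1/p}$ otherwise. The Efron–Stein inequality gives ${\rm Var}(Z_n)\le1/n$, which completes the bound.

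(ii) Let $\mathcal D$ be the set of differences of two mixtures of $\mathcal B$. For $g\in\mathcal D$, the function $g^2$ is a signed mixture, of total mass at most four, of products $bb'$ with $b,b'\in\mathcal B$. These products have entropy at most $2A(\epsilon/2)^{-p}$. By the argument for (i),
$$
\mathrm E\sup_{g\in\mathcal D}|(P_n-P)g^2|\le C\sqrt{A/n}.
$$
This proves the first assertion.

For the second, we combine offset symmetrization (Liang, Rakhlin and Sridharan, 2015) with the projection argument for convex hulls of Bousquet, Koltchinskii and Panchenko (2002). Put $\kappa=n^{-1/8}$ and
$$
\Omega=\mathrm E\sup_{g\in\mathcal D}\{|(P_n-P)g|-\kappa(P_n+P)g^2\}.
$$
The absolute value can be dropped because $\mathcal D=-\mathcal D$. By Jensen's inequality, replacing $P$ with the empirical measure of an independent sample can only increase this quantity. The penalty is then invariant under exchanging corresponding observations of the two samples. Hence
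$$
\Omega\le2\,\mathrm E\sup_{g\in\mathcal D}\{\langle\xi,g\rangle_n-\kappa\|g\|_n^2\}.
$$
Here $\xi$ is a vector of independent uniform signs, functions are identified with their sample values, and $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$.

Condition on the sample and put $\eta=(4A/\log n)^{1/p}$. The class $\mathcal B$ has an $\eta$-net in $\|\cdot\|_n$ with at most $n^{1/4}$ elements. Let $\Pi$ be the orthogonal projection onto their span. Then
$$
\langle\xi,\Pi g\rangle_n-\kappa\|g\|_n^2\le\frac{\|\Pi\xi\|_n^2}{4\kappa},
$$
and the right side has expectation at most $n^{-5/8}$. By linearity,
$$
\sup_{g\in\mathcal D}\langle\xi,(I-\Pi)g\rangle_n\le2\sup_{b\in\mathcal B}|\langle\xi,(I-\Pi)b\rangle_n|.
$$
The set $(I-\Pi)\mathcal B$ has radius at most $\eta\wedge1$, and its covering numbers are no larger than those of $\mathcal B$. Dudley's bound controls the expectation of the last supremum by
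$$
C\sqrt{A/n}\,\eta^{1-p/2}\le CAn^{-1/2}(\log n)^{1/2-1/p}.
$$
Finally,
$$
\mathrm E|(P_n-P)\hat g|\le\Omega+\kappa\,\mathrm E(P_n+P)\hat g^2\le\Omega+C\sqrt A\,n^{-5/8}.
$$
Combining these estimates proves the second assertion. ∎
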